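# Sharp Boundary-Crossing Rates for Partial-Sum Processes of Nonlinear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential inference with Polyak–Ruppert averages requires the probability that the cumulative estimation error stays inside a band. Li, Liang and Zhang bounded the Prokhorov distance between this error path and its Brownian limit. We determine how far their rate can be improved for Lipschitz bands bounded away from zero. We consider a fixed nondegenerate projection and step sizes $\eta t^{-\alpha}$, $1/2<\alpha<1$. The mean field is smooth, the noise is i.i.d. up to a vanishing perturbation, and the noise and rescaled iterates have bounded moments of all orders. For every $\alpha$ we find the exact worst-case exponent over any finite class of such models that contains three explicit ones. With the best $\alpha$, Brownian approximation has exponent $1/6$ for general bands and $1/5$ for symmetric bands. A correction of the boundary raises these exponents to $1/4$ and $1/3$. No approximation based only on the local Ornstein–Uhlenbeck law of the projected iterates has a better exponent. In particular, we construct two linear models with the same local law whose band probabilities differ by at least a constant times $T^{\alpha-1}$.

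**MSC2020 subject classifications.** Primary 60F17; secondary 62L20, 62L10, 60G40.

## 1 Introduction

Stochastic approximation (SA) estimates a root $x^\star$ from noisy evaluations, and averaging its iterates $x_t$ gives an asymptotically normal estimator [17]. A user who watches the average throughout a run needs the law of the whole path

$$\Phi_T(n/T)=\frac1{\sqrt T}\sum_{t=1}^n(x_{t+1}-x^\star),\qquad 0\le n\le T,$$

interpolated linearly. The level of a sequential test and the coverage of a simultaneous confidence band are probabilities that a projection $\theta^\top\Phi_T$ stays between two curves.

Li, Liang and Zhang [13] bound the Prokhorov distance between $\theta^\top\Phi_T$ and its Brownian limit. For i.i.d. noise with all moments, their bound has a smoothing term $T^{-(1-\alpha)/2}\sqrt{\log T}$ and a nonlinear term whose exponent approaches $\alpha-1/2$. The optimized exponent approaches $1/6$.

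They prove that the smoothing term is sharp by testing the modulus of continuity of the path. A monitoring procedure does not test that event. Moreover, at the endpoint the smoothing error has the much smaller order $T^{-(1-\alpha)}$ [6]. This leaves the following question open.

> *At what rate can Brownian motion approximate the boundary-crossing probabilities of the SA path, and how much can a correction gain?*

### 1.1 Contributions

We work under Assumptions 1–3 below. They require a smooth mean field, asymptotically i.i.d. noise, and bounded moments of all orders. The noise conditions are stronger than those of [13], so that the errors we study come from the recursion. Bands are Lipschitz and bounded away from zero.

Over any finite class of models containing three explicit ones, the worst-case error is $T^{-a+o(1)}$, with $a$ given in Table 1. A *local correction* is any approximation that uses the model only through the Ornstein–Uhlenbeck law of its projected iterates.

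| | General bands | Symmetric bands |
|---|---|---|
| Brownian approximation | $\frac{1-\alpha}2\wedge(\alpha-\frac12)$ | $\frac{1-\alpha}2\wedge(2\alpha-1)$ |
| maximum over $\alpha$ | $1/6$ at $\alpha=2/3$ | $1/5$ at $\alpha=3/5$ |
| Best local correction | $(1-\alpha)\wedge(\alpha-\frac12)$ | $(1-\alpha)\wedge(2\alpha-1)$ |
| maximum over $\alpha$ | $1/4$ at $\alpha=3/4$ | $1/3$ at $\alpha=2/3$ |

*Table 1. Exact exponents (Theorem 3.5).*

The upper bounds follow from one expansion, in which smoothing moves both boundaries and curvature adds a drift. In one dimension the boundary for the unnormalized sum moves outward at time $n$ by

$$\frac{|\zeta(1/2)|\,\sigma}{\sqrt{2G\eta_n}},$$

where $G$ is the slope at the root, $\sigma^2$ is the limiting variance, and $\eta_n$ is the step size. The number $|\zeta(1/2)|\approx1.46$ is the classical Milne length of kinetic theory [14].

The lower bounds have three sources.

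1. Smoothing affects *every* band in our class. For a scalar linear model, each band has error of exact order $T^{-(1-\alpha)/2}$. The exponent in [13] therefore cannot be improved for these events, although its logarithm disappears.
2. Curvature contributes at first order for one-sided bands and at second order for symmetric bands.
3. Two linear recursions can have the same local law and still respond differently to the decay of the step size. This limits every local correction to the rate $T^{\alpha-1}$.

### 1.2 Notation

We write $W$ for standard Brownian motion and $\|\cdot\|_p$ for the $L^p$ norm. The symbol $\|\cdot\|$ denotes the Euclidean, operator or uniform norm. Constants $C,c>0$ may depend on the model, the step-size parameters, the band parameter $K$, and any fixed exponents $p,\varepsilon$. They do not depend on $T$. All estimates are for sufficiently large $T$.

### 1.3 Organization

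Section 2 gives the setting, and Section 3 states the results. Section 4 proves the upper bound. Sections 5 and 6 discuss earlier work and remaining questions. Appendix A evaluates the boundary constant, and Appendix B proves the lower bounds.

## 2 Preliminaries

### 2.1 The recursion and its assumptions

Fix $\eta>0$ and $\alpha\in(1/2,1)$, and put $\eta_t=\eta t^{-\alpha}$. On a filtered probability space, let

$$x_{t+1}=x_t-\eta_tg(x_t)+\eta_t\epsilon_t,\qquad \Delta_t=x_t-x^\star\in\mathbb R^d,$$

where $x_1$ is $\mathcal F_0$-measurable.

**Assumption 1 (Smooth mean field).** There are a matrix $G$, whose eigenvalues have positive real parts, and a vector $q$ of quadratic forms such that $\|g(x^\star+y)-Gy-q(y)\|\le C\|y\|^3$ for all $y$.

**Assumption 2 (Asymptotically i.i.d. noise).** We have $\epsilon_t=\xi_t+\nu_t$, with both sequences adapted. The $\xi_t$ are identically distributed and centered, with covariance $S$ and all moments finite, and $\xi_t$ is independent of $\mathcal F_{t-1}$. The $\nu_t$ are martingale differences with $\|\nu_t\|_p\le C_p\sqrt{\eta_t}$ for every $p$.

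**Assumption 3 (Iterate moments).** For every $p$, $\|\Delta_t\|_p\le C_p\sqrt{\eta_t}$.

Given Assumption 3, Assumption 2 covers i.i.d. data whenever the noisy update has all moments and is Lipschitz in $x$ in every $L^p$.

Fix $\theta\in\mathbb R^d$, and put $w=G^{-\top}\theta$ and $\sigma^2=w^\top Sw$. A *model* is a recursion satisfying Assumptions 1–3, together with a direction for which $\sigma>0$.

### 2.2 Bands

A band is a pair $b=(b_-,b_+)$. We write $x\in b$ if $-b_-(r)<x(r)<b_+(r)$ for all $r\in[0,1]$. For a function $f$, put $b+f=(b_-+f,b_++f)$. Define

$$\Pi_T(b)=\mathbb P(\theta^\top\Phi_T\in b),\qquad \Pi(b)=\mathbb P(\sigma W\in b).$$

Fix $K\ge2$. A band belongs to $\mathcal B_K$ if each of $b_\pm$ is either identically infinite or $K$-Lipschitz with values in $[1/K,K]$, and at least one is finite. The subclass $\mathcal B_K^{\rm sym}$ consists of the bands with $b_-=b_+$.

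### 2.3 The curvature and boundary constants

Let $Q$ be the symmetric matrix of the quadratic form $w^\top q$. Let $\Xi$ solve $G^\top\Xi+\Xi G=Q$, and put

$$\beta=-\operatorname{tr}(\Xi S).$$

Let $B$ be Brownian motion with covariance $S$, and let $dU=-GU\,ds+dB$ with $U(0)=0$. Write $\bar U$ for the stationary solution. The *local law* of the model is the law of the process $\theta^\top\bar U$. It determines $\sigma^2$, which is the long-run variance of this process. Put

$$\kappa=\lim_{t\to\infty}\Big\{\sigma\sqrt{2t/\pi}-\mathbb E\max_{s\le t}\int_0^s\theta^\top U(v)\,dv\Big\}.\tag{2.1}$$

**Proposition 2.1 (The boundary constant).**

(a) The limit (2.1) exists, is finite, and depends only on the local law.

(b) If $d=1$, then $\kappa=-\zeta(1/2)\,\sigma/\sqrt{2G}>0$.

(c) If $G$ is symmetric and commutes with $S$, then $\kappa>0$. There are positive definite $2\times2$ matrices $G,S$ and a direction $\theta$ for which $\kappa<0$.

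This proposition is a tool for the results below. The value in (b) is due to Marshall and Watson [14]. We derive it in the form (2.1) to keep the paper self-contained.

## 3 Main Results

The results use three scales,

$$h=\frac1{T\eta_T}=\frac{T^{\alpha-1}}\eta,\qquad m_T=\frac{\eta T^{1/2-\alpha}}{1-\alpha},\qquad e_T=T^{\alpha-1}+T^{-\alpha/2},$$

and two functions,

$$f_T(r)=\kappa\sqrt h\,r^{\alpha/2},\qquad \mu_T(r)=\beta m_Tr^{1-\alpha}.$$

### 3.1 Upper Bounds

**Theorem 3.1 (Corrected Brownian approximation).** Suppose that Assumptions 1–3 hold and $\sigma>0$. For every $\varepsilon>0$, uniformly in $b\in\mathcal B_K$,

$$\Pi_T(b)=\mathbb P(\sigma W+\mu_T\in b+f_T)+O(T^\varepsilon e_T).\tag{3.1}$$

The probability on the right equals $\Pi(b+f_T)+O(m_T)$. For symmetric $b$ it equals $\Pi(b+f_T)+O(m_T^2\log^3T)$.

***The size of the correction.*** In a scalar model with $\eta G=1$ and $\alpha=2/3$, the terminal displacement $f_T(1)$ is still about $0.1\sigma$ after a million updates.

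***A cancellation.*** At $\alpha=2/3$, both $f_T$ and $\mu_T$ are multiples of $T^{-1/6}r^{1/3}$. If $\kappa\beta>0$ and $\eta=(\kappa/(3\beta))^{2/3}$, they are equal. For that model and step size, the uncorrected approximation has error $O(T^{-1/3+\varepsilon})$ for all bands in $\mathcal B_K$ with $b_-=\infty$.

### 3.2 Lower Bounds by Mechanism

The constructions use three fixed models with $x^\star=0$, driven by i.i.d. standard normal variables $N_t$.

- In $\mathcal M_0$, take $d=\theta=1$, $g(x)=x$, $\epsilon_t=N_t$ and $x_1=0$.
- The model $\mathcal M_1$ is the same, except that $g(x)=x+(1-\cos x)/2$.
- In $\mathcal M_2$, the state is $(x_t,y_t)\in\mathbb R^2$, the direction is $\theta=(1,0)^\top$, and

$$x_{t+1}=x_t-\eta_t(x_t+2y_t)+\eta_tN_t,\qquad y_{t+1}=y_t-\eta_ty_t+\eta_tN_t.\tag{3.2}$$

The last model starts from $x_1=0$ and an independent $y_1\sim N(0,\eta_1/2)$.

Appendix B.1 checks that all three satisfy Assumptions 1–3 and have the same local law. Thus each has $\sigma=1$ and $\kappa=-\zeta(1/2)/\sqrt2$. Their values of $\beta$ are $0$, $-1/8$ and $0$. We write $\Pi_T^i$ for $\Pi_T$ in $\mathcal M_i$.

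#### 3.2.1 Error due to smoothing

**Theorem 3.2 (Every band detects smoothing).** Consider a model with $\kappa\ne0$ and a fixed band $b\in\mathcal B_K$. Suppose that $\beta=0$, or that $\alpha>2/3$, or that $b$ is symmetric and $\alpha>3/5$. Then there is $c_b>0$ such that

$$c_bT^{-(1-\alpha)/2}\le\operatorname{sign}(\kappa)\{\Pi_T(b)-\Pi(b)\}\le CT^{-(1-\alpha)/2}.\tag{3.3}$$

Moreover, for every model, every $\alpha$ and every fixed $z>0$,

$$\mathbb P(\max\theta^\top\Phi_T<\sigma z)-\mathbb P(\max W<z)=\frac1\sigma\int_0^1(f_T-\mu_T)(r)\,j_z(r)\,dr+o(\sqrt h+|\beta|m_T),\tag{3.4}$$

where $j_z(r)=ze^{-z^2/(2r)}/(\pi r^{3/2}\sqrt{1-r})$.

*Proof idea.* Gaussian measure is log-concave, so moving a boundary changes the probability at least linearly. Appendix B.3 gives the proof. ∎

Under the hypotheses of (3.3), Brownian critical values are eventually conservative if $\kappa>0$ and anticonservative if $\kappa<0$. By Proposition 2.1(c), both cases occur for stochastic gradient descent on quadratic functions in two dimensions.

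#### 3.2.2 Error due to curvature

**Theorem 3.3 (First- and second-order curvature effects).** If $\alpha<3/4$, then

$$\sup_{b\in\mathcal B_K}|\Pi_T^1(b)-\Pi_T^0(b)|\ge cT^{-(\alpha-1/2)}.$$

If $\alpha<2/3$, then

$$\sup_{b\in\mathcal B^{\rm sym}_K}|\Pi_T^1(b)-\Pi_T^0(b)|\ge cT^{-(2\alpha-1)}.$$

*Proof idea.* We choose $b$ so that the corrected band is constant and expand in the drift. For a symmetric band the linear term vanishes and the quadratic term is strictly negative. Appendix B.4 gives the proof. ∎

#### 3.2.3 Error due to the changing step size

**Theorem 3.4 (The local law does not determine the next term).** For every $\alpha\in(1/2,1)$ and the constant band $b=(1,1)$,

$$\Pi_T^0(b)-\Pi_T^2(b)\ge cT^{\alpha-1}.$$

*Proof idea.* The first coordinate of $\mathcal M_2$ is the recursion $\mathcal M_0$ driven by $N_t-2y_t$. In the constant-step continuous-time limit, this input is again white noise. When the step size decreases, its covariance exceeds the identity, by at least a multiple of $T^{\alpha-1}$ in the constant direction. Anderson's inequality converts this excess into a loss of probability. Appendix B.5 gives the proof. ∎

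#### 3.2.4 Combining the three bounds

For a class $\mathfrak C$ of models and a class $\mathcal B$ of bands, define

$$\mathcal D_T=\max_{\mathcal M\in\mathfrak C}\sup_{b\in\mathcal B}|\Pi^{\mathcal M}_T(b)-\Pi^{\mathcal M}(b)|,\qquad
\mathcal D_T^*=\inf_{\mathcal A}\max_{\mathcal M\in\mathfrak C}\sup_{b\in\mathcal B}|\Pi^{\mathcal M}_T(b)-\mathcal A(b,\mathcal L_{\mathcal M})|.$$

Here $\mathcal L_{\mathcal M}$ is the local law. The infimum is over all real functions $\mathcal A$, which may depend on $T$, $\eta$ and $\alpha$.

**Theorem 3.5 (Exact exponents).** Let $\mathfrak C$ be a finite class of models containing $\mathcal M_0,\mathcal M_1,\mathcal M_2$, and let $\mathcal B$ be $\mathcal B_K$ or $\mathcal B_K^{\rm sym}$. For every $\alpha\in(1/2,1)$, each of $\mathcal D_T$ and $\mathcal D_T^*$ equals $T^{-a+o(1)}$, with the corresponding exponent $a$ in Table 1. The approximation $\Pi(b+f_T)$ attains the exponent of $\mathcal D_T^*$.

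*Proof.* By Proposition 2.1(a), $\Pi(b+f_T)$ is an admissible choice of $\mathcal A$. We have $T^{-\alpha/2}\le T^{1/2-\alpha}$, and $T^{-\alpha/2}$ is the geometric mean of $T^{\alpha-1}$ and $T^{1-2\alpha}$. Theorem 3.1 therefore gives the upper bounds on $\mathcal D_T^*$. Omitting $f_T$ costs $O(\sqrt h)$ by Lemma 4.1(a), which gives the upper bounds on $\mathcal D_T$.

The three models share their local law, so

$$\mathcal D_T\ge\mathcal D_T^*\ge\tfrac12\max_{i=1,2}\sup_{b\in\mathcal B}|\Pi_T^i(b)-\Pi_T^0(b)|.$$

Apply Theorems 3.3 and 3.4. Outside the ranges of $\alpha$ in Theorem 3.3, its rates are at most $T^{\alpha-1}$. Finally, (3.3) for $\mathcal M_0$ gives $\mathcal D_T\ge c\sqrt h$. ∎

If $\mathcal A$ may also use $\beta$, then $\mathcal M_0$ and $\mathcal M_2$ still receive the same approximation. Hence (3.1) has the optimal exponent among these approximations whenever $\alpha\ge2/3$.

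## 4 Proof of the Upper Bound

We first replace the SA path by a moving average of Brownian motion. We then compare that average with Brownian motion, one approach to the boundary at a time.

### 4.1 Gaussian tools

Extend $B$ by zero to negative times, and put $Z=w^\top B$. For a positive function $\lambda$, define

$$X_\lambda(r)=\int_0^\infty\theta^\top e^{-Gu}B(r-\lambda(r)u)\,du.$$

The kernel decays exponentially and has integral $w^\top$. For $\lambda\equiv1$,

$$X_1(s)=\int_0^s\theta^\top U(v)\,dv=Z(s)-w^\top U(s).$$

For $\lambda\equiv h$, the process $X_h$ has the law of $\sqrt hX_1(\cdot/h)$.

Put $\ell=\log(1/h)$ and

$$\Omega=\big\{\|B(t)-B(s)\|\le\ell\sqrt{|t-s|+h^2}\ \text{ for all }s,t\le2\big\}.$$

A union bound on a grid of mesh $h^2$ gives $\mathbb P(\Omega^c)\le Ce^{-c\ell^2}$.

**Lemma 4.1 (Stability of Brownian band probabilities).** Let each of $b_\pm$ be continuous and at least $c_0>0$, or identically infinite. The constants below may depend on $c_0$.

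(a) If $b'$ has the same infinite sides as $b$, then $|\Pi(b')-\Pi(b)|\le C\|b'-b\|$, with the norm taken over the finite sides.

(b) If the finite sides are $K$-Lipschitz and bounded by $K$ on $[0,2]$, then $|\mathbb P(Z\in b\text{ on }[0,t])-\Pi(b)|\le C|t-1|$ for $|t-1|\le1/2$.

(c) If $b$ is symmetric and $\mu$ is absolutely continuous with $\mu(0)=0$, then
$$0\le\Pi(b)-\mathbb P(Z+\mu\in b)\le\frac1{2\sigma^2}\int_0^1\mu'(r)^2\,dr.$$

*Proof.* By log-concavity of Gaussian measure [4], $a\mapsto\log\Pi(b+a)$ is concave. It is nondecreasing, nonpositive, and at least $\log\mathbb P(\|Z\|<c_0/2)$ at $a=-c_0/2$. Its slope on $[-c_0/4,\infty)$ is therefore bounded. Monotonicity in the band gives (a).

Part (b) follows by applying (a) to $b(t\,\cdot)/\sqrt t$.

The first inequality in (c) is Anderson's inequality [1]. For the second, the Cameron–Martin formula, symmetry and Jensen's inequality give $\mathbb P(Z+\mu\in b)\ge\Pi(b)\exp\{-\int\mu'^2/(2\sigma^2)\}$. ∎

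### 4.2 Reduction to a moving average

Put $r_0=\ell^{-3}$ and $\underline r=(r\vee r_0)\wedge1$.

**Lemma 4.2 (Moving-average coupling).** Let $\lambda(r)=h\underline r^{\,\alpha}$ and $\varepsilon>0$. There is a coupling such that, with probability at least $1-C/T$,

$$\sup_{[r_0,1]}|\theta^\top\Phi_T-X_\lambda-\mu_T|\le T^\varepsilon e_T,\qquad \sup_{[0,r_0]}\big(|\theta^\top\Phi_T|+|X_\lambda|\big)\le C\ell^{-1/2}.$$

*Proof.* Write $Y=O_*(a)$ if $\|Y\|_p\le C_{p,\varepsilon}T^\varepsilon a$ for all $p$ and $\varepsilon>0$, uniformly in the time index. By Markov's inequality, $T$ such variables are all at most $T^\varepsilon a$ in norm with probability at least $1-C/T$. Put $\Sigma_n=\sum_{t\le n}\xi_t$ and $\varrho_t=g(x_t)-G\Delta_t$, so that $\varrho_t=O_*(\eta_t)$.

**Step 1: Summation by parts.** The recursion gives

$$G\Delta_t=\epsilon_t-\varrho_t-(\Delta_{t+1}-\Delta_t)/\eta_t.\tag{4.1}$$

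With $d_t=\eta_t^{-1}-\eta_{t-1}^{-1}=O(t^{\alpha-1})$, summation yields

$$G\sum_{t\le n}\Delta_t=\Sigma_n+\sum_{t\le n}(\nu_t-\varrho_t)-\frac{\Delta_{n+1}}{\eta_n}+\frac{\Delta_1}{\eta_1}+\sum_{t=2}^nd_t\Delta_t.$$

Burkholder's inequality gives $\sum_{t\le n}\nu_t=O_*(T^{(1-\alpha)/2})$.

To bound the last sum, multiply (4.1) by $d_t$ and sum. The noise contributes $O_*(T^{\alpha-1/2})$, and $\varrho_t$ contributes $O_*(1)$. The sequence $d_t/\eta_t$ is $O(t^{2\alpha-1})$ and has increments $O(t^{2\alpha-2})$. A second summation by parts therefore bounds the remaining term by $O_*(1+T^{3\alpha/2-1})$. Hence $\sum_{t=2}^nd_t\Delta_t=O_*(T^{\alpha-1/2})$.

**Step 2: The curvature drift.** Assumption 1 gives $w^\top\varrho_t=\Delta_t^\top Q\Delta_t+O_*(\eta_t^{3/2})$. By the equation for $\Xi$,

$$\frac{\Delta_{t+1}^\top\Xi\Delta_{t+1}-\Delta_t^\top\Xi\Delta_t}{\eta_t}=-\Delta_t^\top Q\Delta_t+2\Delta_t^\top\Xi\epsilon_t+\eta_t\xi_t^\top\Xi\xi_t+O_*(\eta_t^{3/2}).$$

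The left side sums to $O_*(1)$, by summation by parts. The martingale term sums to $O_*(T^{(1-\alpha)/2})$, as does the remainder. The third term on the right sums to $-\beta\sum_{t\le n}\eta_t+O_*(1)$. Together with Step 1, this gives

$$\theta^\top\Phi_T(n/T)=T^{-1/2}w^\top\big(\Sigma_n-\Delta_{n+1}/\eta_n\big)+\mu_T(n/T)+O_*(e_T).\tag{4.2}$$

**Step 3: Freezing the step size.** Fix $n\ge r_0T$, and put $E=e^{-\eta_nG}$ and $n_0=\lceil\ell^2/\eta_n\rceil$. For $n-n_0<t\le n$ we have $\eta_t/\eta_n=1+O_*(h)$. Also $\eta_n=O_*(h)$. Write the recursion as

$$\Delta_{t+1}=E\Delta_t+\eta_n(\xi_t+\nu'_t+\varrho'_t),$$

where

$$\nu_t'=\frac{\eta_t}{\eta_n}\epsilon_t-\xi_t=O_*(h+\eta_n^{1/2}),\qquad
\varrho_t'=\frac{(I-\eta_tG-E)\Delta_t-\eta_t\varrho_t}{\eta_n}=O_*(h\eta_n^{1/2}+\eta_n).$$

The $\nu_t'$ are martingale differences, and $\|E^j\|\le Ce^{-c\eta_nj}$. Iterate $n_0$ times, using Burkholder's inequality for $\nu'$ and Minkowski's inequality for $\varrho'$. Terms with $j\ge n_0$ carry a factor $e^{-c\ell^2}$. Thus

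$$\Delta_{n+1}/\eta_n=\sum_{t\le n}E^{n-t}\xi_t+O_*(h\eta_n^{-1/2}+1).$$

The error is $O_*(\sqrt Te_T)$, because $\eta_n^{-1}\le Th$.

**Step 4: Coupling.** Set $\Sigma_j=0$ for $j\le0$. Comparing the coefficients of $\xi_t$ shows that

$$w^\top\sum_{t\le n}(I-E^{n-t})\xi_t=\int_0^\infty\theta^\top e^{-Gu}\,\Sigma_{n-\lceil u/\eta_n\rceil}\,du.\tag{4.3}$$

For centered i.i.d. vectors with a finite moment of order $p\ge2$, Götze and Zaitsev [8] give a coupling with

$$\mathbb E\max_{j\le T}\|\Sigma_j-\sqrt TB(j/T)\|^p\le CT.$$

Take $p=20$. Then $\max_{j\le T}\|T^{-1/2}\Sigma_j-B(j/T)\|\le T^{-2/5}\le e_T$ with probability at least $1-C/T$.

We have $\lambda(n/T)=1/(T\eta_n)$. On this event and $\Omega$, the quantity (4.3) divided by $\sqrt T$ is therefore $X_\lambda(n/T)+O(\ell e_T)$. Between grid points, $X_\lambda$ changes by $O(\ell e_T)$, and $\Phi_T$ and $\mu_T$ change by $O_*(T^{-1/2})$. This proves the first claim.

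The second follows from (4.2). Indeed, $\|B\|\le C\ell\sqrt{r_0}$ on $[0,r_0]$, and $\Delta_{n+1}/(\sqrt T\eta_n)=O_*(\sqrt h)$. ∎

### 4.3 The boundary layer

For large $L$, a *trial* observes the stopping times

$$\tau^+=\inf\{s:X_1(s)=L\},\qquad\tau^-=\inf\{s:Z(s)=-L\}.$$

Define $p_L$ and $\kappa_L$ by

$$p_L=\mathbb P(\tau^+<\tau^-)=\frac L{2L+\kappa_L}.\tag{4.4}$$

Thus $p_L$ is also the probability that $Z$ reaches $L+\kappa_L$ before $-L$.

Outside an event of probability $Ce^{-cL}$, we have $|X_1-Z|=|w^\top U|\le L/4$ on $[0,L^3]$, and $Z$ leaves $(-L,2L)$ before time $L^3$. Comparison with the hitting times of $3L/4$ and $5L/4$ by $Z$ gives

$$\mathbb P(\tau^+\wedge\tau^->L^3)\le Ce^{-cL},\qquad|\kappa_L|\le L/2.\tag{4.5}$$

Call the trial *passed* if $\tau^-\le\tau^+\wedge L^3$. This has probability $\bar p_L=1-p_L+O(e^{-cL})\le2/3$.

**Lemma 4.3 (Boundary comparison).** Let $h>0$ be sufficiently small, $\ell=\log(1/h)$ and $L\in[\ell^3,2\ell^3]$. Let $\lambda:[0,\infty)\to[h\ell^{-3},h]$ be $h\ell^3$-Lipschitz. Let each of $b_\pm\ge4L\sqrt h$ be $K$-Lipschitz on $[0,\infty)$ or identically infinite. Put $\tilde b=b+\kappa_L\sqrt\lambda$. Then, with $a=Ch\ell^{11}$,

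$$\mathbb P(Z\in\tilde b-a\text{ on }[0,1+a])-h\le\mathbb P(X_\lambda\in b)\le\mathbb P(Z\in\tilde b+a\text{ on }[0,1-a])+h.$$

The constant $C$ and the required smallness of $h$ depend only on $K$ and the model.

*Proof.* **Step 1: A game.** Fix a horizon $t_*\in[1/2,1]$, and assume for now only that $b_\pm\ge3L\sqrt h$. Call $b-L\sqrt\lambda$ the inner band, and put $\delta=hL^3$.

Run $Z$ until the time $\varsigma$ at which it reaches an edge of the inner band. If $\varsigma>t_*$, the game is won. Otherwise put $\lambda_0=\lambda(\varsigma)$ and perform a trial with the fresh Brownian motion

$$\tilde B(s)=\pm\lambda_0^{-1/2}\{B(\varsigma+\lambda_0s)-B(\varsigma)\},$$

taking the plus sign at the upper edge. If the trial is passed, resume the game at time $\varsigma+\lambda_0\tau^-$. If not, the game is lost. We describe only the upper edge, since the lower edge is symmetric.

A passed trial lasts at most $\delta$. It moves $Z$ from $x=b_+(\varsigma)-L\sqrt{\lambda_0}$ to $x'=x-L\sqrt{\lambda_0}>0$. The function $L\sqrt\lambda$ is 1-Lipschitz and $\delta=o(L\sqrt{\lambda_0})$, so the game resumes inside the inner band.

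The expected number of trials is at most 3. By (4.5), the probability that some trial has $\tau^+\wedge\tau^->L^3$ is at most $Ce^{-cL}$.

**Step 2: The game follows $X_\lambda$.** On $\Omega$ we have $|X_\lambda-Z|\le C\ell\sqrt\lambda$. Hence $X_\lambda$ stays in $b$ between trials, and it avoids the opposite boundary during a trial.

Let $r=\varsigma+\lambda_0s$ with $s\le L^3$. Then $|\lambda(r)-\lambda_0|\le8h^2\ell^{12}$. On $\Omega$, replacing $\lambda(r)$ by $\lambda_0$ changes $X_\lambda(r)$ by $O(h\ell^7)$. Splitting the integral at $u=s$ gives

$$X_\lambda(r)=b_+(\varsigma)+\sqrt{\lambda_0}\{\tilde X_1(s)-L\}+O\big(\ell\sqrt{\lambda_0}\,e^{-cs}+h\ell^7\big),$$

where $\tilde X_1$ is built from $\tilde B$.

For $s\le\ell^2$ we have $|\tilde X_1(s)|\le C\ell^2=o(L)$. Thus $\tau^+>\ell^2$, and $X_\lambda(r)<b_+(\varsigma)$ at these times. For $s\ge\ell^2$ the error is $O(\delta)$. Also $|b_+(r)-b_+(\varsigma)|\le K\delta$.

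Consequently there is $a_0=C\delta$ such that, outside an event of probability $o(h)$,

$$\text{win}\ \Longrightarrow\ X_\lambda\in b+a_0\text{ on }[0,t_*],\qquad
X_\lambda\in b-a_0\text{ on }[0,t_*+\delta]\ \Longrightarrow\ \text{win}.\tag{4.6}$$

**Step 3: The game follows Brownian motion in $\tilde b$.** For real $a$, let $u_a(r,x)$ be the probability that $Z$, started from $x$ at time $r$, stays in $\tilde b+a$ on $[r,t_*-a]$. Set $u_a=1$ if this interval is empty.

Put $\gamma=(K+1)\delta$. Since $\tilde b$ is $(K+1)$-Lipschitz, inclusion of events gives

$$u_a(r,x)\le u_{a+\gamma}(r',x)\qquad\text{whenever }|r-r'|\le\delta.\tag{4.7}$$

Start $Z$ at a point $(r,x)$ of the upper inner edge, with $r\le t_*$. By (4.4), it leaves the interval $(x',\tilde b_+(r))$ through $x'$ with probability $1-p_L$. The exit takes longer than $\delta$ with probability at most $Ce^{-cL}$.

Before the exit, and within time $\delta$, the path stays in $\tilde b+\gamma$. An exit through the top within time $\delta$ leaves $\tilde b-\gamma$. The strong Markov property and (4.7) therefore give, for $a\ge0$ and $0\le s\le\delta$,

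$$\bar p_Lu_a(r+s,x')\le u_{a+\gamma}(r,x)+Ce^{-cL},\qquad
u_{-a-\gamma}(r,x)\le\bar p_Lu_{-a}(r+s,x')+Ce^{-cL}.\tag{4.8}$$

For a starting point in the inner band, let $v_j$ be the probability of winning with at most $j$ trials. Let $\bar v_j$ be the probability of not losing in the first $j$ trials. We claim that

$$v_j\le u_{j\gamma}+Cje^{-cL},\qquad \bar v_j\ge u_{-j\gamma}-Cje^{-cL}.\tag{4.9}$$

For $j=0$ this holds because $\bar v_0=1$ and the inner band lies in $\tilde b$. For the induction step, condition on the first trial and use (4.8). This yields

$$v_{j+1}\le\mathbb P(\varsigma>t_*)+\mathbb E\big[u_{(j+1)\gamma}(\varsigma,Z(\varsigma));\varsigma\le t_*\big]+C(j+1)e^{-cL}.$$

The first two terms sum to $u_{(j+1)\gamma}$, by the strong Markov property. For $\bar v_{j+1}$, the reverse inequality holds with $u_{-(j+1)\gamma}$ and the error subtracted. The corresponding two terms sum to at least $u_{-(j+1)\gamma}$. This proves (4.9).

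The winning probability lies between $v_J$ and $\bar v_J$, and $\bar v_J-v_J\le(2/3)^J$. Take $J=\lceil\ell^2\rceil$, so that $J\gamma\le Ch\ell^{11}$. The winning probability then lies between $u_{-J\gamma}(0,0)-o(h)$ and $u_{J\gamma}(0,0)+o(h)$.

Apply this conclusion and (4.6) twice. The band $b-a_0$ with horizon $1$ gives the lower bound. The band $b+a_0$ with horizon $1-\delta$ gives the upper bound. ∎

### 4.4 Completion of the proofs

*Proof of Proposition 2.1(a).* Apply Lemma 4.3 with $\lambda\equiv h$ and $b=(\infty,z)$. By the reflection principle, uniformly in $z\ge4L\sqrt h$,

$$\mathbb P\big(\max\nolimits_{[0,1]}X_h<z\big)=\mathbb P\big(\sigma|W(1)|-\kappa_L\sqrt h<z\big)+O(h\ell^{11}).$$

Both distribution functions vanish below $-L\sqrt h$, and both are $O(L\sqrt h)$ below $4L\sqrt h$. Their upper tails beyond $\ell$ have integral $o(h)$.

Let $D(t)$ be the expression in braces in (2.1). Integration over $z$ and scaling give

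$$D(1/h)=\kappa_L+O(\sqrt h\,\ell^{12}).$$

For $t\le t'\le2t$, the value $L=\log^3(2t)$ is admissible for both $h=1/t$ and $h=1/t'$. Thus $|D(t)-D(t')|\le Ct^{-1/2}\log^{12}t$. Summation over dyadic intervals shows that $D$ converges and that

$$|\kappa_L-\kappa|\le C\sqrt h\,\ell^{12}\qquad\text{for }L\in[\ell^3,2\ell^3].\tag{4.10}$$

Finally,

$$\int_0^s\theta^\top\bar U(v)\,dv=X_1(s)+w^\top\bar U(0)-w^\top e^{-Gs}\bar U(0).$$

The second term is centered and constant in $s$. The third tends to zero, while $\sup X_1=\infty$ almost surely. Its effect on the running maximum therefore tends to zero, and this effect is bounded by $C\|\bar U(0)\|$. Hence $U$ may be replaced by $\bar U$ in (2.1). ∎

*Proof of Theorem 3.1.* We may take $\varepsilon$ small. Extend $b$ by constants beyond time 1, and put

$$b'_\pm(r)=b_\pm(r)\mp\mu_T(\underline r),\qquad\lambda(r)=h\underline r^{\,\alpha}.$$

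The finite sides of $b'$ are $(K+1)$-Lipschitz with values in $[1/(2K),K+1]$. The function $\lambda$ satisfies the conditions of Lemma 4.3.

By Lemma 4.2, $\Pi_T(b)$ lies between the two probabilities $\mathbb P(X_\lambda\in b'\pm T^\varepsilon e_T)$, up to $C/T$. By Lemma 4.3, (4.10) and Lemma 4.1(a,b), both equal

$$\Pi(b'+\kappa\sqrt\lambda)+O(T^\varepsilon e_T+h\ell^{12}).$$

The constraints $Z\in b'+\kappa\sqrt\lambda$ and $Z+\mu_T\in b+f_T$ agree on $[r_0,1]$. Each fails before $r_0$ with probability at most $Ce^{-c\ell^3}$. This proves (3.1).

The error $O(m_T)$ follows from Lemma 4.1(a). For symmetric $b$, replace $\mu_T$ on $[0,r_0]$ by its linear interpolant, again at cost $Ce^{-c\ell^3}$. The new drift satisfies $\int\mu'^2\le Cm_T^2r_0^{1-2\alpha}\le Cm_T^2\ell^3$, and Lemma 4.1(c) applies. ∎

## 5 Related Work

**Gaussian approximation at the endpoint.** Belomestny, Naumov and Samsonov [2] show that the endpoint rate $T^{1/2-\alpha}+T^{\alpha-1}$ is attained by a smooth scalar model. Zhang and Xie [21] prove related Wasserstein lower bounds. Butyrin et al. [6] obtain the exact order $T^{\alpha-1}$ for linear SA with bounded i.i.d. coefficients. These are the endpoint counterparts of the first bound in Theorem 3.3 and of Theorem 3.4. They do not show the order $T^{-(1-\alpha)/2}$ in Theorem 3.2. After our correction, general bands have the same worst-case exponent as the endpoint.

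**Approximation of SA trajectories.** Functional limits justify path-based inference [12], and [13] gives the finite-horizon bounds closest to ours. By Lemma 4.1(a), a Prokhorov bound implies a bound of the same order on $\mathcal B_K$. Thus, for i.i.d. noise and under its conditions on the mean field, [13] already gives the upper bound in the top-left entry of Table 1. The model $\mathcal M_0$ and the use of a separate model for each mechanism also come from [13].

For constant step sizes, Keslin and Wu [11] identify the curvature drift and transfer crossing probabilities through strong couplings. A transfer through a uniform coupling incurs the full coupling error. In our setting, the distance to Brownian motion is larger than the boundary displacement that we need to identify.

**Boundary corrections.** Nagaev [15] obtained the rate $n^{-1/2}$ for random walks between Lipschitz boundaries. Corrections for overshoot were developed by Siegmund [19], Keener [10], and Gobet and Menozzi [7], among others. The idea of displacing the boundary comes from this literature. Bounds of the type in Lemma 4.1(a) appear in [5].

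For integrated Ornstein–Uhlenbeck motion, the Milne length was computed in [14] and used in exit-time expansions in [9]. Here the memory length grows with $T$ and varies along the path. The recursion is also nonlinear, and the exact exponents require a quantitative remainder.

The filter behind $\mathcal M_2$ is a classical all-pass filter, in the spirit of Lévy's noncanonical representations of Brownian motion. Theorem 3.4 uses its failure to preserve white noise when the step size decreases.

## 6 Conclusion

Under Assumptions 1–3, the exponent $1/6$ of [13] is the best possible for uncorrected Brownian approximation of general Lipschitz bands. Symmetry raises it to $1/5$, a local correction raises it to $1/4$, and the two together give $1/3$.

Three questions remain. Theorem 3.5 determines exponents and leaves factors $T^{o(1)}$ open. If an approximation may also use $\beta$ and $\alpha<2/3$, our results only place the optimal exponent between $\alpha/2$ and $1-\alpha$. Finally, we treat $\sigma$, $\kappa$ and $\beta$ as known, and do not analyze the cost of estimating them.

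## Appendix A. Evaluation of the Boundary Constant

### A.1 The scalar value

*Proof of Proposition 2.1(b).* By scaling, take $G=\theta=1$ and $S=2$. We must show that $\kappa=-\zeta(1/2)$.

Let $Y$ be $X_1$ sampled at the inverse semimartingale local time of $U$ at zero. This device is standard in persistence problems; see [3]. The process $Y$ is a symmetric Lévy process of infinite activity. Write $\mathbb Ee^{ikY_t}=e^{-t\Psi(k)}$.

**Step 1: The exponent $\Psi$.** Let $H_\nu(z)=e^{z^2/4}D_\nu(z)$, where $D_\nu$ is the parabolic cylinder function. We use the following facts from [16]. The function $H_\nu(z)$ is entire in $(\nu,z)$ and solves $H''-zH'+\nu H=0$. We have $H_0=1$, and $H_\nu(z)\sim z^\nu$ as $z\to\infty$ in the right half-plane. Finally, for $c>0$,

$$H_\nu(z)=\frac1{i\sqrt{2\pi}}\int_{c-i\infty}^{c+i\infty}e^{(t-z)^2/2}t^\nu\,dt,\qquad
H_\nu(z)H_\nu'(-z)+H_\nu'(z)H_\nu(-z)=-\frac{\sqrt{2\pi}\,e^{z^2/2}}{\Gamma(-\nu)}.\tag{A.1}$$

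For $\operatorname{Re}s\ge0$, the function $F_s(v)=e^{-sv}H_{s^2}(v+2s)$ is bounded on $[0,\infty)$ and solves $F''-vF'-svF=0$. Let $A$ be the integral of $U$ up to its first zero. Optional stopping gives $F_s(v)=F_s(0)\mathbb E_ve^{-sA}$ for $v\ge0$. Hence $F_s(0)\ne0$.

Let $F=F_{ik}/F_{ik}(0)$ on $[0,\infty)$, and extend it by $F(-v)=\overline{F(v)}$. The Itô–Tanaka formula for $e^{-ikX_1}F(U)$, stopped at inverse local time, gives $\Psi(k)=-\operatorname{Re}F'(0+)$. By the second identity in (A.1),

$$\Psi(k)=\sqrt{\frac\pi2}\,\frac{e^{-2k^2}}{\Gamma(k^2)|H_{-k^2}(2ik)|^2}=\sqrt{\frac\pi2}\,\frac{k^2e^{-\Lambda(k^2)}}{|R(ik)|^2},\tag{A.2}$$

where

$$R(s)=H_{s^2}(2s)e^{-s^2\log s-s^2/2},\qquad\Lambda(x)=\log\Gamma(1+x)-x\log x+x\ge0.$$

**Step 2: Factorization.** The function $R$ is analytic in the right half-plane. It is continuous and nonzero on the closure, and $R(s)=1+o(s)$ at zero.

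Move the contour in (A.1) to the rays $s+\upsilon_\pm y$, $y\ge0$, where $\upsilon_\pm=e^{\pm i\pi/3}$. This gives

$$R(s)=\frac1{i\sqrt{2\pi}}\sum_\pm\pm\upsilon_\pm\int_0^\infty\exp\Big\{-\int_0^y\frac{x^2\,dx}{s+\upsilon_\pm x}\Big\}dy.$$

The inner integrand has nonnegative real part, which is at least $x/8$ when $x\ge|s|$. Thus $|R(s)|\le C|1+s|$. For real $s\to\infty$, the substitution $y=s^{1/3}y'$ and dominated convergence give $R(s)\sim cs^{1/3}$.

Apply the Herglotz representation to the nonnegative harmonic function $\log|C(1+s)/R(s)|$. It is continuous up to the boundary and grows logarithmically on the real axis, so it equals its Poisson integral. The same holds for $\log|1+s|$. Therefore

$$\log|R(s)|=\frac2\pi\int_0^\infty\frac{s\log|R(ik)|}{s^2+k^2}\,dk,\qquad s>0.$$

For a symmetric Lévy process that is not compound Poisson, the Laplace exponent of the ladder height is a constant multiple of

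$$\exp\Big\{\frac1\pi\int_0^\infty\frac{s\log\Psi(k)}{s^2+k^2}\,dk\Big\};$$

see [22]. By (A.2), we may normalize this exponent as

$$\phi(s)=\frac s{|R(s)|}\exp\Big\{-\frac s\pi\int_0^\infty\frac{\Lambda(k^2)}{s^2+k^2}\,dk\Big\}=s-\omega_*s^2+o(s^2)\qquad(s\downarrow0).$$

Here

$$\omega_*=\frac1\pi\int_0^\infty\frac{\Lambda(k^2)}{k^2}\,dk=\frac1\pi\int_0^\infty\Big\{\frac{\Gamma'(1+x)}{\Gamma(1+x)}-\log x\Big\}\frac{dx}{\sqrt x}=-\zeta(1/2).$$

The second equality is an integration by parts. The third is the integral formula for $\zeta$ in [20, §2.9], evaluated at $1/2$.

**Step 3: The mean overshoot.** Let $\omega(x)$ be the mean overshoot of $Y$ over $x>0$, and put $\omega(x)=-x$ for $x\le0$.

Let $V$ be the distribution of the ladder height at an independent unit exponential time. It is nonlattice and has Laplace transform $1/(1+\phi)$. Its first two moments are therefore $1$ and $2(1+\omega_*)$.

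Wald's identity gives $x+\omega(x)=\sum_{n\ge1}V^{*n}([0,x])$. The second-order renewal theorem gives $\sum_{n\ge0}V^{*n}([0,x])-x\to1+\omega_*$. Hence $\omega(x)\to\omega_*$ as $x\to\infty$, and $|\omega(x)|\le C+(-x)_+$.

**Step 4: Identification with $\kappa$.** Put $\tau=\tau^+\wedge\tau^-$. For bounded stopping times $\rho$, Itô's formula gives $\mathbb EU(\rho)^8\le C\mathbb E\rho$. Up to time $\tau$ we have $|Z|\le L+|U|$. Thus, for $\rho=\tau\wedge t$,

$$2\mathbb E\rho=\mathbb EZ(\rho)^2\le2L^2+C(\mathbb E\rho)^{1/4}.$$

It follows that $\mathbb E\tau\le CL^2$ and $\mathbb EU(\tau)^2\le C\sqrt L$. The identity $\mathbb EZ(\tau)=0$ and (4.4) now give

$$\mathbb E[U(\tau);\tau^+<\tau^-]=p_L\kappa_L.$$

Let $A$ now be the integral of $U$ from $\tau$ to its next zero. Then $A-U(\tau)$ is the increment of $Z$ over that interval. From $v$, the mean time for $U$ to reach zero is at most $C(1+v^2)$. Hence this increment is conditionally centered and has second moment $O(\sqrt L)$.

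Since $X_1$ is monotone between zeros of $U$, the strong Markov property gives

$$\omega(L)=p_L\kappa_L+\mathbb E[\omega(2L+U(\tau)-A);\tau^-\le\tau^+]=p_L\kappa_L+(1-p_L)\omega_*+o(1).$$

By (4.10), $\kappa_L\to\kappa$ and $p_L\to1/2$. Therefore $\kappa=\omega_*$. ∎

### A.2 The sign in higher dimensions

*Proof of Proposition 2.1(c).* We use the stationary form of (2.1) and the Sudakov–Fernique inequality. The latter states that increasing all increment variances of a centered Gaussian process cannot decrease its expected maximum.

Suppose that $G$ is symmetric and commutes with $S$. Then $\int\theta^\top\bar U$ is a sum of independent scalar processes. Its increment variance at lag $t$ is

$$\sum_i\sigma_i^2\{t-(1-e^{-\gamma_it})/\gamma_i\},$$

where the $\gamma_i$ are the eigenvalues of $G$ and $\sum_i\sigma_i^2=\sigma^2$. Each term increases with $\gamma_i$. Part (b) therefore gives $\kappa\ge-\zeta(1/2)\sigma/\sqrt{2\max_i\gamma_i}>0$.

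For the example, take

$$G=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad S=\begin{pmatrix}1+a^2&a^2\\a^2&a^2\end{pmatrix},\qquad\theta=\begin{pmatrix}1\\-2\end{pmatrix}.$$

Then $w=(1,-1)^\top$ and $\sigma=1$. The integrated process is the sum of a standard scalar one and $a$ times the increments of an independent stationary process. This stationary process has a nonzero spectral density. The increment variance at each integer lag $n\ge1$ is thus at least $n-1+ca^2$, with $c>0$ independent of $a$.

For large $a$, define $a'>0$ by $2a'^2=ca^2-2$. Compare with the sequence $W(2\lfloor j/2\rfloor)+a'N_j$, $0\le j\le2n+1$, where the $N_j$ are independent standard normal variables. Its increment variances are no larger. Its expected maximum is at least

$$\mathbb E\max_{j\le n}W(2j)+\frac{a'}{\sqrt\pi}=\sum_{j=1}^n\frac1{\sqrt{\pi j}}+\frac{a'}{\sqrt\pi}\ge\frac{2\sqrt n-2+a'}{\sqrt\pi},$$

by Kac's formula for the expected maximum of a random walk. Hence $\kappa\le(2-a')/\sqrt\pi$, which is negative for large $a$. ∎

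## Appendix B. Proofs of the Lower Bounds

### B.1 The three models

Assumptions 1 and 2 are immediate. In $\mathcal M_1$ we have $Q=1/4$, so $\Xi=1/8$ and $\beta=-1/8$.

For Assumption 3, we use the inequality $\|Y+D\|_p^2\le\|Y\|_p^2+(p-1)\|D\|_p^2$, valid when $p\ge2$ and $\mathbb E[D\mid Y]=0$ [18]. In the scalar models, $1/2\le g'\le3/2$. Thus, for large $t$,

$$\|x_{t+1}\|_p^2\le(1-\eta_t/2)\|x_t\|_p^2+C\eta_t^2,$$

and induction gives $\|x_t\|_p^2=O(\eta_t)$. The same argument applies to $y_t$ in (3.2). For the first coordinate of (3.2), convexity gives

$$\|x_{t+1}\|_p^2\le(1-\eta_t)\|x_t\|_p^2+4\eta_t\|y_t\|_p^2+C\eta_t^2,$$

and the bound follows again.

The transfer function from the noise to $\theta^\top\bar U$ is $1/(s+1)$ in the scalar models. In $\mathcal M_2$ it is $(s-1)/(s+1)^2$. These functions have the same modulus on the imaginary axis, so the local laws agree.

### B.2 Two drift expansions

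The drift $r^{1-\alpha}$ is not in the Cameron–Martin space, so we use the killed semigroup.

**Lemma B.1 (Small power drifts).**

(a) Let $\mu(r)=ar^{\alpha/2}+a'r^{1-\alpha}$ and $z>0$. As $a,a'\to0$,
$$\mathbb P(\max(W+\mu)<z)=\mathbb P(\max W<z)-\int_0^1\mu(r)j_z(r)\,dr+o(|a|+|a'|).$$

(b) If $\alpha<3/4$, there is $c_\alpha>0$ such that, as $a\to0$,
$$\mathbb P(\|W+ar^{1-\alpha}\|<1)=\mathbb P(\|W\|<1)-c_\alpha a^2+o(a^2).$$

*Proof.* Let $I$ be $(-\infty,z)$ in (a) and $(-1,1)$ in (b). Let $\mathcal P_s$ be the semigroup of $W$ killed on leaving $I$. Reflection gives $\|(\mathcal P_s\varphi)'\|\le Cs^{-1/2}\|\varphi\|$.

For bounded continuous $\varphi$, put

$$E_s^\mu\varphi=\mathbb E[\varphi(W(s)+\mu(s));\ W+\mu\in I\text{ on }[0,s]].$$

Then $E_s^\mu\varphi\to E_s^0\varphi$ as $\|\mu\|\to0$. Itô's formula gives

$$E_r^\mu\varphi=\mathcal P_r\varphi(0)+\int_0^r\mu'(s)\,E_s^\mu(\mathcal P_{r-s}\varphi)'\,ds.\tag{B.1}$$

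For (a), take $r=1$ and $\varphi=1$. By dominated convergence, replacing $E^\mu_s$ by $E_s^0$ in the integral costs $o(|a|+|a'|)$.

By the Markov property, $-E_s^0(\mathcal P_{1-s}1)'$ is the density at $z$ of $\max W$ on the event that the maximum occurs after time $s$. The classical joint density of the maximum and its location is $j_z(r)$. Hence this quantity equals $\int_s^1j_z(r)\,dr$, and Fubini's theorem proves (a).

For (b), take $\mu(r)=ar^{1-\alpha}$ and put $\varphi_r=(\mathcal P_{1-r}1)'$. This function is odd, so $\mathcal P_r\varphi_r(0)=0$. Two applications of (B.1) give

$$E_1^\mu1-E_1^01=a^2(1-\alpha)^2\int_0^1\!\int_0^r(rs)^{-\alpha}E_s^\mu(\mathcal P_{r-s}\varphi_r)'\,ds\,dr.$$

The integrand is bounded in absolute value by $C(rs)^{-\alpha}(r-s)^{-1/2}(1-r)^{-1/2}$, which is integrable for $\alpha<3/4$. By dominated convergence, it remains to show that $E_s^0(\mathcal P_{r-s}\varphi_r)'<0$.

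Let $\chi_s$ be the killed density at time $s$, started from zero. Both $\chi_s$ and $\mathcal P_{1-r}1$ are even, log-concave, positive inside $I$, and zero at $\pm1$. Their derivatives are therefore nonpositive on $(0,1)$ and not identically zero.

On odd functions, $\mathcal P_{r-s}$ acts as the killed semigroup of $(0,1)$. Hence $\mathcal P_{r-s}\varphi_r<0$ on $(0,1)$. Integration by parts gives

$$E_s^0(\mathcal P_{r-s}\varphi_r)'=-2\int_0^1\chi_s'(x)\,\mathcal P_{r-s}\varphi_r(x)\,dx<0.\qquad∎$$

### B.3 The smoothing bound

*Proof of Theorem 3.2.* For small $\varepsilon$ we have $T^\varepsilon e_T=o(\sqrt h)$. In each of the three cases, Theorem 3.1 therefore gives

$$\Pi_T(b)=\Pi(b+f_T)+o(\sqrt h).$$

The function $\psi(a)=\log\Pi(b+ar^{\alpha/2})$ is concave. One side of $b$ is finite and Wiener measure has full support, so $\psi(1)>\psi(0)$. For all small $a\ne0$, concavity gives

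$$\frac{\psi(a)-\psi(0)}a\ge\psi(1)-\psi(0)>0.$$

Taking $a=\kappa\sqrt h$ proves the lower bound in (3.3). Lemma 4.1(a) gives the upper bound.

Formula (3.4) follows from (3.1), with $K$ large enough, and Lemma B.1(a) applied to $\mu=(\mu_T-f_T)/\sigma$. ∎

### B.4 The curvature bounds

*Proof of Theorem 3.3.* The two models have the same $f_T$. Put $b_+(r)=1-f_T(r\vee r_0)$, and take either $b_-=\infty$ or $b_-=b_+$. For large $T$, both bands belong to $\mathcal B_K$.

The finite sides of $b+f_T$ equal 1 on $[r_0,1]$. Replacing them by 1 on $[0,r_0]$ costs at most $Ce^{-c\ell^3}$. Theorem 3.1 and Lemma B.1 now give

$$|\Pi_T^1(b)-\Pi_T^0(b)|\ge cm_T-CT^\varepsilon e_T$$

for the one-sided band. If $\alpha<3/4$, they give the lower bound $cm_T^2-CT^\varepsilon e_T$ for the symmetric band.

For small $\varepsilon$, we have $T^\varepsilon e_T=o(m_T)$ when $\alpha<3/4$, and $T^\varepsilon e_T=o(m_T^2)$ when $\alpha<2/3$. ∎

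### B.5 The bound for local corrections

*Proof of Theorem 3.4.* Let $\mathcal J\subset\mathbb R^T$ be the set of noise vectors for which the path of $\mathcal M_0$ stays in $(-1,1)$. This set is symmetric and convex. Put $\tilde N_t=N_t-2y_t$. By (3.2),

$$\Pi_T^0(b)=\mathbb P(N\in\mathcal J),\qquad\Pi_T^2(b)=\mathbb P(\tilde N\in\mathcal J).$$

**Step 1: An exact covariance identity.** Given $a\in\mathbb R^T$, define $v_{T+1}=0$ and $v_t=a_t+(1-\eta_t)v_{t+1}$. Then $\sum_ta_ty_t=v_1y_1+\sum_t\eta_tv_{t+1}N_t$. Consequently

$$\operatorname{Var}(a^\top\tilde N)=\sum_{t=1}^T(a_t-2\eta_tv_{t+1})^2+2\eta_1v_1^2.$$

Since $\eta_tv_{t+1}-a_t=v_{t+1}-v_t$, the excess $\mathcal E(a)=\operatorname{Var}(a^\top\tilde N)-\|a\|^2$ satisfies

$$\begin{aligned}\mathcal E(a)&=4\sum_{t=1}^T\eta_tv_{t+1}(v_{t+1}-v_t)+2\eta_1v_1^2\\
&=2\sum_{t=1}^{T-1}(\eta_t-\eta_{t+1})v_{t+1}^2+2\sum_{t=1}^T\eta_t(v_{t+1}-v_t)^2.\end{aligned}$$

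Every term in the last line is nonnegative. The terms with $t=1$ show that $v_1^2\le C\mathcal E(a)$.

We also have $\sum_ta_t=v_1+\sum_{t<T}\eta_tv_{t+1}$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_ta_t\Big)^2\le C\Big(1+\sum_{t<T}\frac{\eta_t^2}{\eta_t-\eta_{t+1}}\Big)\mathcal E(a)\le CT^{2-\alpha}\mathcal E(a).$$

Let $u=T^{-1/2}(1,\dots,1)^\top$. We have shown that $\operatorname{Cov}(\tilde N)\succeq I+c_1h\,uu^\top$ for a constant $c_1>0$.

**Step 2: The loss of probability.** By Anderson's inequality [1], adding an independent centered Gaussian vector cannot increase the probability of a symmetric convex set. Thus $\Pi_T^2(b)$ is at most the probability of $\mathcal J$ under $N(0,I+c_1h\,uu^\top)$.

Put $Y_T=u^\top N$, which is standard normal. The density of this Gaussian law with respect to $N(0,I)$ is

$$(1+c_1h)^{-1/2}\exp\Big\{\frac{c_1hY_T^2}{2(1+c_1h)}\Big\}=1+\frac{c_1h}2(Y_T^2-1)+O_{L^1}(h^2).$$

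Hence

$$\Pi_T^2(b)\le\Pi_T^0(b)+\frac{c_1h}2\,\mathbb E[Y_T^2-1;\ N\in\mathcal J]+O(h^2).$$

By (4.2) and Donsker's theorem, $(\Phi_T,Y_T)\Rightarrow(W,W(1))$ in $\mathcal M_0$. The variables $Y_T^2$ are uniformly integrable, and $\mathbb P(\|W\|=1)=0$. The last expectation therefore converges to

$$\mathbb E[W(1)^2-1;\ \|W\|<1].$$

This limit is strictly negative, because $|W(1)|<1$ on the event and the event has positive probability. Since $h=T^{\alpha-1}/\eta$, the theorem follows. ∎
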